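# A Simple Proof of the Pseudo-polynomial Separation of the Rank-1 Chvátal-Gomory Inequalities for the Fixed-Charge 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

### ■ Abstract ■

Park and Lee proved that the rank-1 Chvátal-Gomory (C-G) inequalities for the fixed-charge and the ordinary 0-1 knapsack problems can be separated in $O(n^3b^3)$ time. Here the capacity $b$ and the $n$ weights are positive integers, no weight exceeds $b$, and the point to be separated lies in the LP relaxation. We give a short, self-contained proof under the same assumptions. It shows that a most violated inequality can be read from the dynamic programming table of a single 0-1 knapsack problem. The number of arithmetic operations falls to $O(nb^2)$ for both problems.

Keyword : Chvátal-Gomory Inequality, Knapsack Problem, Separation Problem, Dynamic Programming

## 1. Introduction

Taking a nonnegative combination of the constraints of an integer program and rounding it down is one of the most basic ways to strengthen the LP relaxation. The results are the rank-1 Chvátal-Gomory (C-G) inequalities (see Nemhauser and Wolsey [10]). Fischetti and Lodi [6] found that they often give strong bounds, while Eisenbrand [5] proved that separating them is NP-hard in general. This makes the case of a single constraint on binary variables a natural one to study.

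Let $N=\{1,\dots,n\}$, and let $b$ and $a_j$, $j\in N$, be positive integers with $a_j\le b$. The polytopes of the fixed-charge and the ordinary 0-1 knapsack problems are

$$P=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{n+1}\ \Big|\ \sum_{j\in N}a_jx_j\le by\Big\},$$

$$KP=\operatorname{conv}\Big\{x\in\{0,1\}^{n}\ \Big|\ \sum_{j\in N}a_jx_j\le b\Big\}.$$

Park and Lee [11] showed that a most violated rank-1 C-G inequality for either problem can be found in $O(n^3b^3)$ time. After two dominance lemmas, they fix the coefficient of $y$, and then restrict the multiplier of $y\le1$ by a case analysis. This leaves $O(nb)$ subproblems, each solved by adapting an algorithm of Lee and Park [8]. Lee [7] built a heuristic on this decomposition.

The closest recent work is that of Maggiorano, Gualandi, Avella and Mele [9], who give a pseudo-polynomial method for $KP$. They enumerate finitely many candidates for the multiplier of the knapsack constraint. For each candidate, they formulate the choice of the other multipliers as a binary knapsack problem. Our comparison with [9] rests on this description, taken from its abstract, since we did not have access to its proofs or its time bound.

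Both approaches set up and solve a new optimization problem for each candidate multiplier. This paper keeps their idea of a finite candidate set but removes the subproblems. We make $a_j$ copies of item $j$, with weights and profits that do not depend on the multiplier. The multiplier only determines which copies are available, and the available sets are nested. The key observation is that several copies of one item may be chosen together, so no side constraints are needed. One run of the textbook knapsack recursion therefore covers all candidates. The proof consists of three short calculations and that recursion, and it relies on no cited result.

The other ingredients are known. Complementing a variable and discarding the integer part of a multiplier are standard (see [10]). The minimizer in lemma 3 is the critical ratio of Dantzig [3], and the recursion is due to Bellman [1]. Crowder et al. [2] used an auxiliary knapsack problem to separate cover inequalities. Reading nested knapsack problems from one table appears, for example, in Della Croce et al. [4, Theorem 7].

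Section 2 reduces the fixed-charge case to the ordinary one and derives a formula for the maximum violation. Section 3 evaluates the formula in $O(nb^2)$ time, and section 4 closes with some remarks. Throughout, time means the number of arithmetic operations, including comparisons and rounding.

## 2. Analysis of the Separation Problem

For multipliers $u=(u_0,u_1,\dots,u_n)\ge0$ and $v\ge0$, the rank-1 C-G inequalities for $P$ and $KP$ are, respectively,

$$\sum_{j\in N}\lfloor u_0a_j+u_j\rfloor x_j+\lfloor -u_0b+v\rfloor y\le\Big\lfloor\sum_{j\in N}u_j+v\Big\rfloor, \tag{1}$$

$$\sum_{j\in N}\lfloor u_0a_j+u_j\rfloor x_j\le\Big\lfloor u_0b+\sum_{j\in N}u_j\Big\rfloor. \tag{2}$$

The *violation* of an inequality at a point is its left-hand side minus its right-hand side. We consider the following two problems.

**(SEP)** Given $(\bar x,\bar y)\in[0,1]^{n+1}$ with $\sum_{j\in N}a_j\bar x_j\le b\bar y$, find $(u,v)\ge0$ maximizing the violation $F_P(u,v)$ of (1).

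**(KSEP)** Given $\bar x\in[0,1]^n$ with $\sum_{j\in N}a_j\bar x_j\le b$, find $u\ge0$ maximizing the violation $F(u)$ of (2).

The given point can be cut off exactly when the maximum is positive. In [11], the sums in SEP run over the support of $\bar x$. This is equivalent, because setting $u_j=0$ when $\bar x_j=0$ never lowers the violation.

The fixed-charge constraint can be written as $\sum_{j\in N}a_jx_j+b(1-y)\le b$. So an instance of SEP gives an *enlarged instance* of KSEP, with one more item having $a_{n+1}=b$ and $\bar x_{n+1}=1-\bar y$.

**Lemma 1 :** *If $(u,u_{n+1})$ is optimal for the enlarged instance and $v$ is the fractional part of $u_0b+u_{n+1}$, then $(u,v)$ is optimal for SEP.*

**Proof :** Consider any nonnegative $u$, $u_{n+1}$, $v$ for which $r=u_0b+u_{n+1}-v$ is an integer. In the enlarged inequality (2), the coefficient of $x_{n+1}$ is $r+\lfloor v\rfloor$, and the right-hand side is that of (1) plus $r$. In (1), the coefficient of $y$ is $\lfloor u_{n+1}\rfloor-r$. Hence

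$$F(u,u_{n+1})-F_P(u,v)=\lfloor v\rfloor(1-\bar y)-\lfloor u_{n+1}\rfloor\bar y .$$

Given any $(u,v)$, choosing $u_{n+1}\in[0,1)$ to make $r$ an integer gives $F\ge F_P$. Given any $(u,u_{n+1})$, choosing $v\in[0,1)$ to make $r$ an integer gives $F_P\ge F$. The lemma follows from these two inequalities. **QED.**

From now on we work with KSEP. For each $j\in N$, introduce the *copies* $(j,k)$, $k=1,\dots,a_j$. The copy $(j,k)$ has

$$\text{weight } a_j,\qquad \text{profit } \bar x_j-k,\qquad \text{ratio } k/a_j .$$

For a set $T$ of copies, let $a(T)$ and $p(T)$ be its total weight and total profit. Let $I(\lambda)$ be the set of copies with ratio strictly greater than $\lambda$, and let

$$\Lambda=\{k/a_j\mid j\in N,\ k=0,\dots,a_j-1\}.$$

Call a pair $(\lambda,T)$ *admissible* if $\lambda\in\Lambda$, $T\subseteq I(\lambda)$ and $a(T)\le b$. Its value is

$$G(\lambda,T)=\sum_{j\in N}\lfloor\lambda a_j\rfloor\bar x_j+p(T)-\lfloor\lambda(b-a(T))\rfloor .$$

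The next two lemmas compare $G$ with $F$.

**Lemma 2 :** *For an admissible pair $(\lambda,T)$, the multipliers*

$$u_0=\lambda,\qquad u_j=\sum_{k:\,(j,k)\in T}(k-\lambda a_j),\quad j\in N, \tag{3}$$

*are nonnegative and satisfy $F(u)\ge G(\lambda,T)$.*

**Proof :** Every term $k-\lambda a_j$ in (3) is positive because $T\subseteq I(\lambda)$. Suppose $T$ contains $m_j$ copies of $j$. Their indices $k$ are distinct integers greater than $\lambda a_j$. So if $m_j\ge1$, the largest index is at least $\lfloor\lambda a_j\rfloor+m_j$, and by (3) it is at most $\lambda a_j+u_j$. Thus

$$\lfloor u_0a_j+u_j\rfloor\ge\lfloor\lambda a_j\rfloor+m_j,$$

which also holds if $m_j=0$. The right-hand side of (2) equals $\sum_{(j,k)\in T}k+\lfloor\lambda(b-a(T))\rfloor$. Since $\bar x\ge0$ and $p(T)=\sum_{j\in N}m_j\bar x_j-\sum_{(j,k)\in T}k$, we obtain $F(u)\ge G(\lambda,T)$. **QED.**

**Lemma 3 :** *For every $u\ge0$, some admissible pair $(\lambda,T)$ satisfies $G(\lambda,T)\ge F(u)$.*

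**Proof :** Put $\pi_j=\lfloor u_0a_j+u_j\rfloor$ and

$$g(t)=tb+\sum_{j\in N}\max\{0,\ \pi_j-ta_j\},\qquad t\ge0 .$$

This function is continuous and piecewise linear, and it tends to infinity. It therefore has a minimizer $\mu$ that is $0$ or one of the breakpoints $\pi_j/a_j$. Let $S=\{j\in N\mid\pi_j>\mu a_j\}$ and $w=\sum_{j\in S}a_j$. The slope of $g$ just to the right of $\mu$ is $b-w$, so $w\le b$.

Since $u_j\ge\max\{0,\pi_j-u_0a_j\}$, we have

$$u_0b+\sum_{j\in N}u_j\ \ge\ g(u_0)\ \ge\ g(\mu)=\sum_{j\in S}\pi_j+\mu(b-w),$$

and therefore

$$F(u)\le\sum_{j\notin S}\pi_j\bar x_j-\sum_{j\in S}\pi_j(1-\bar x_j)-\lfloor\mu(b-w)\rfloor .$$

Now $\pi_j\le\lfloor\mu a_j\rfloor$ for $j\notin S$, and $\pi_j\ge\lfloor\mu a_j\rfloor+1$ for $j\in S$. As $0\le\bar x_j\le1$, it follows that $F(u)\le H(\mu)$, where

$$H(t)=\sum_{j\notin S}\lfloor ta_j\rfloor\bar x_j-\sum_{j\in S}(\lfloor ta_j\rfloor+1)(1-\bar x_j)-\lfloor t(b-w)\rfloor .$$

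Let $\lambda=\mu-\lfloor\mu\rfloor$, which lies in $\Lambda$. Since $H(t-1)-H(t)=b-\sum_{j\in N}a_j\bar x_j\ge0$, we have $H(\mu)\le H(\lambda)$. Finally, let $T=\{(j,\lfloor\lambda a_j\rfloor+1)\mid j\in S\}$. Its members are copies because $0\le\lambda<1$. Moreover $T\subseteq I(\lambda)$, $a(T)=w\le b$, and $G(\lambda,T)=H(\lambda)\ge F(u)$. **QED.**

There are finitely many admissible pairs, and $(0,\emptyset)$ is one of them. Lemmas 2 and 3 therefore give the following.

**Theorem 1 :** *The optimal value of KSEP is the maximum of $G(\lambda,T)$ over the admissible pairs. Applying (3) to a maximizing pair gives an optimal solution.*

## 3. A Pseudo-polynomial Time Algorithm for SEP

The value $G(\lambda,T)$ depends on $T$ only through its weight and its profit. The usual knapsack table records the best profit for each weight, so it is all that we need.

**Theorem 2 :** *For positive integers $a_j\le b$ and a point $\bar x$ of the LP relaxation, KSEP can be solved in $O(nb^2)$ time.*

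**Proof :** There are $L=\sum_{j\in N}a_j\le nb$ copies. List them as $(j_1,k_1),\dots,(j_L,k_L)$ in nonincreasing order of ratio. For $0\le w\le b$, let $D_i(w)$ be the largest profit of a subset of the first $i$ copies with weight exactly $w$, or $-\infty$ if there is no such subset. Then $D_0(0)=0$, $D_0(w)=-\infty$ for $w>0$, and

$$D_i(w)=\max\{D_{i-1}(w),\ D_{i-1}(w-a_{j_i})+\bar x_{j_i}-k_i\}, \tag{4}$$

where the second term is omitted if $w<a_{j_i}$. Each $I(\lambda)$ is an initial segment of the list. So by theorem 1, the optimal value of KSEP is

$$\max_{\lambda\in\Lambda,\ w\in\{0,\dots,b\}}\Big\{\sum_{j\in N}\lfloor\lambda a_j\rfloor\bar x_j+D_{|I(\lambda)|}(w)-\lfloor\lambda(b-w)\rfloor\Big\}. \tag{5}$$

Tracing (4) back from a maximizing entry gives $T$, and (3) gives optimal multipliers.

It remains to count operations. Distinct ratios differ by at least $1/b^2$, so a bucket sort on the integers $\lfloor b^2k/a_j\rfloor$ produces the list in $O(L+b^2)$ time. Exactly $\lfloor\lambda a_j\rfloor$ copies of $j$ lie outside $I(\lambda)$, so the sum in (5) equals $\sum_{i>|I(\lambda)|}\bar x_{j_i}$. One backward pass through the list finds this sum and $|I(\lambda)|$ for all $\lambda\in\Lambda$. Since $|\Lambda|\le L$, both (4) and (5) take $O(Lb)$ time. Recovering $T$ and $u$ takes $O(L)$ time. The total is $O(nb^2)$. **QED.**

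The enlarged instance of lemma 1 has $n+1$ items, capacity $b$, and no weight above $b$. Applying theorem 2 to it settles the fixed-charge case.

**Corollary 1 :** *For positive integers $a_j\le b$ and a point $(\bar x,\bar y)$ of the LP relaxation, SEP can be solved in $O(nb^2)$ time.*

If the given point is rational, every number computed has encoding length polynomial in that of the input. The algorithm is then pseudo-polynomial in bit operations as well.

## 4. Concluding Remarks

Corollary 1 and theorem 2 contain the two main results of Park and Lee [11, Corollaries 1 and 2], with $O(nb^2)$ in place of $O(n^3b^3)$. In both cases the algorithm returns a most violated inequality together with its multipliers.

The simplification comes from the difference between lemmas 2 and 3. Lemma 3 needs only one copy of each item, but which copy it needs depends on $\lambda$. Insisting on that copy would lead back to a separate problem for every multiplier. Lemma 2 shows that the other available copies do no harm. Hence nothing has to be removed from the table as $\lambda$ decreases, and the search over multipliers is the same loop as the knapsack recursion. We are not aware of an earlier use of this observation in C-G separation.
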